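# Deterministic cache oblivious divide-and-conquer on the multicore model, and the diameter in three dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma and Sen carried randomized geometric divide-and-conquer over to multicores with private caches. Their running time loses a factor $\log\log n$ when the number of cores approaches the input size. We show that the sampling and distribution steps of the method need neither random bits nor this factor, in any fixed dimension.

Consider $p$ synchronous cores with unit-cost real arithmetic, caches of size $M$ and blocks of size $B$, where $n\ge Mp$ and $M\ge B^{2+\varepsilon}$ for a fixed $\varepsilon>0$. We divide $n$ points into a small number of buckets so that every hyperplane crosses buckets holding only a polynomially small fraction of the points. The algorithm is deterministic and cache oblivious. It takes $O(\frac np\log n)$ time and incurs $O(\frac nB\log_M n)$ cache misses, block misses included.

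Our main application computes the **diameter of an arbitrary set of $n$ points in $\mathbb R^3$** within the same worst-case bounds. In particular, $n$ CREW PRAM processors find the diameter deterministically in $O(\log n)$ time. The same bounds follow for sorting real keys and, in general position, for three-dimensional convex hulls.

## 1 Introduction

In the private-cache multicore model [3, 21], $p$ cores communicate through a shared memory divided into blocks of $B$ words. Each core has an ideal cache of $M$ words. An algorithm is *cache oblivious* if it uses neither $M$ nor $B$. As in [21], it may use $p$. Two costs are measured.

1. **Time.** The cores run in lock step and every instruction takes one step. A word holds a real number or an $O(\log n)$-bit integer. On reals we allow $+,-,\times,\div$ and comparisons.
2. **Cache misses.** These are summed over all cores. They include *block misses*, which arise when one core writes to a block held by another.

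Our algorithms run in phases, and a block written by one core during a phase is touched by no other core in that phase. We treat the caches as empty at the start of each phase, which pays for all invalidations. Concurrent reads are allowed.

Throughout we assume, for a fixed $\varepsilon>0$, that
$$n\ge Mp,\qquad M\ge B^{2+\varepsilon}.\tag{1}$$
We write $\log_M m$ for $\max\{1,\log m/\log 2M\}$, and $\mathrm{Sort}(m)=\frac mB\log_M m$. The case $p=n$, $M=B=1$ is the CREW PRAM.

### 1.1 Previous Related Work

The I/O cost of sorting was determined by Aggarwal and Vitter [1] and attained cache obliviously by Frigo et al. [11]. Cole and Ramachandran [8] attain it with a critical path of $O(\log n\log\log n)$. Cole's pipelined merge sort [7] takes $O(\log n)$ time on $n$ PRAM processors. See [20] for recent PRAM and parallel external memory sorting.

Reif and Sen [19] used random sampling to construct three-dimensional hulls in $O(\log n)$ time on $n$ processors. Sharma and Sen [21] adapted this method to multicores. They identify the division of the input into buckets as the step that prevents optimal time on $n$ cores, and leave its improvement open. Later work treats planar hulls with binary forking [4] and hulls with noisy primitives [13].

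The deterministic replacement for a random sample is an $\epsilon$-approximation. Matoušek [14] computes one with error $n^{-\Omega(1)}$ in $O(n\log n)$ sequential time, through logarithmically many rounds of simplicial partitioning. Parallel constructions by bounded independence and merging [12] (see also [5]) are fast, but their work per point is polynomial in the inverse error. With optimal work, Amato, Goodrich and Ramos [2] obtained $O(\log^2 n)$ deterministic time for three-dimensional hulls.

The diameter has been harder to derandomize than the hull. Clarkson and Shor [6] gave a randomized $O(n\log n)$ algorithm in 1989. A sequential deterministic algorithm with this bound was found more than ten years later by Ramos [18]. We know of no earlier deterministic algorithm for the diameter with logarithmic time and optimal work, or with $O(\mathrm{Sort}(n))$ cache misses.

| Problem | Time | Cache cost | Type | Source |
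|---|---|---|---|---|
| 3-D hull | $O(\log n)$, $n$ processors | – | randomized | [19] |
| 3-D hull | $O(\log^2n)$, optimal work | – | deterministic | [2] |
| 3-D hull | $O(\frac np\log n+\log n\log\log n)$ | $O(\mathrm{Sort}(n))$ | randomized | [21] |
| Partitioning in $\mathbb R^d$ | $O(n\log n)$, sequential | – | deterministic | [14] |
| 3-D diameter | $O(n\log n)$, sequential | – | deterministic | [18] |
| Theorems 1.1–1.3 | $O(\frac np\log n)$ | $O(\mathrm{Sort}(n))$ | deterministic | this paper |

### 1.2 Our Work

Each of the following is achieved, in the model above and under (1), by a deterministic cache oblivious algorithm with **$O(\frac np\log n)$ time and $O(\mathrm{Sort}(n))$ cache misses**.

**Theorem 1.1.** *For fixed $d$ there is $\delta>0$ such that $n$ points in $\mathbb R^d$ can be divided into $O(n^{1/4})$ buckets, each enclosed in a simplex, with the following property. For every hyperplane, the buckets whose simplices it crosses hold $O(n^{1-\delta})$ points in total.*

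**Theorem 1.2.** *The diameter of $n$ points in $\mathbb R^3$ can be computed, and more generally a farthest pair between two sets of total size $n$. No general position is assumed.*

**Theorem 1.3.** *One can sort $n$ real keys, and construct the convex hull of $n$ points in $\mathbb R^3$ of which no four are coplanar.*

The time in the last two theorems is optimal, since these problems need $\Omega(n\log n)$ algebraic operations [17]. The cache cost equals that of sorting; we do not prove a cache lower bound for the diameter. Theorem 1.1 does not give the optimal crossing number of [14], but any $\delta>0$ suffices for our applications.

The partitioning of [21] consists of two recursive passes with merging in between. We first give a merging step that works for simplices in any dimension (Section 4). Used recursively, it would again cost $\log n\log\log n$ time. We therefore keep bucketings at about $\log\log n$ scales and rebuild scale $j$ once in $2^{j+1}$ rounds. Each slow merge is then planned in the background while the smaller scales continue (Section 5). The resulting primitive provides both sampling and multi-search.

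For the diameter we take two ideas from Ramos [18]: deriving a radius from a sample, and clustering the cells of an intersection of balls by planarity (compare [10]). We show that clusters of constant size suffice. These can be found in logarithmic time by the star contraction of [9].

## 2 Some basic algorithms

We may assume $\varepsilon\le2$. Put $\gamma=\frac12-\frac1{2+\varepsilon}\le\frac14$, so that
$$B\le x^{1/2-\gamma}\quad\text{for all }x\ge M.\tag{2}$$

A *record* has $O(1)$ words. Subroutines receive a *grain* $K\ge n/p$, so $K\ge M$. On $m$ records they may use $q=\max\{1,\lfloor m/K\rfloor\}$ cores. A subroutine **meets the sorting bound** if it takes $O(\min\{m,K\}\log m)$ time and $O(1+\mathrm{Sort}(m))$ misses, and uses $O(m)$ space when $q=1$.

Increasing $K$ by a constant factor is harmless, so we take $K$ to be a perfect square exceeding a large constant. A single core allocates its space on a stack. A task of size at most a small constant times $M$ therefore costs $O(1+m/B)$ misses, and in counting other misses we may assume $m=\Omega(M)$.

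**Lemma 2.1.** *Using $q$ cores on $m$ records, we can do the following.*

* (a) **Scan.** *Recordwise operations and segmented prefix sums take $O(m/q+\log m)$ time and $O(m/B+q\log m)$ misses.*
* (b) **Simulate.** *A CREW PRAM program with $X$ processors and $T$ steps takes $O(T+TX/q)$ time and $O(TX)$ misses.*
* (c) **Move.** *Given $X$ nonempty intervals ("runs") of total length $O(m)$, listed with their output offsets, we can concatenate them at the cost of a scan plus $O(X)$ misses. Each run may pass $O(1)$ words to all its records.*
* (d) **Split.** *A stable sort by a label with $O(1)$ values costs as much as a scan.*

*If (a) or (c) acts separately on segments of at most $S$ records, then $\log S$ replaces $\log m$.*

**Proof.** Each core owns a *page* of $\Theta(m/q)$ consecutive records and writes its own page of the output. When $q>1$, pages have at least $B$ words. Running the cores in four batches, by index modulo 4, keeps written blocks private. This remains so if a core also works on the next page.

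For (b) with $q>1$, place the PRAM cells $\sqrt K\ge B$ words apart, and separate reading from writing in each step. For (a), summarize each page, combine the summaries by doubling, and scan again. For (c), each core finds its first run by binary search and then copies. For (d), sort each page locally and move the resulting $O(q)$ runs. ∎

Call a PRAM computation *light* if $T=O(\log m)$ and $TX=O(m^{1/2+\gamma})$. By (2), it costs $O(m/B)$ misses. Also, $K\ge B\sqrt M$ gives $(m/K)\log m=O(\mathrm{Sort}(m))$. Hence a constant number of scans, splits, light computations and moves of $O(m^{1/2+\gamma})$ runs meets the sorting bound.

### 2.1 Brute-force Sampling

Let a finite set $V$ affinely span $\mathbb R^d$. Let $H(V)$ contain, for each hyperplane spanned by $V$, two opposite affine functions vanishing on it.

**Lemma 2.2.** *Every affine function $h$ is a positive combination of at most $d+1$ members of $H(V)$, each of which, at every point of $V$, is zero or has the sign of $h$.*

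**Proof.** The affine functions with this sign property form a pointed polyhedral cone in $\mathbb R^{d+1}$ containing $h$. Each extreme ray vanishes on $d$ affinely independent points of $V$. Apply Carathéodory's theorem. ∎

The plain sum of these members has the same signs on $V$ as $h$. So all sign patterns on $V$ can be listed with $|V|^{O(1)}$ processors. If $V$ does not span, we first add auxiliary points.

Fix $k$. A *range* is a set defined by a Boolean condition on the signs of $k$ affine functions. An *$\epsilon$-approximation* of a weighted multiset is a weighted multiset drawn from its points in which every range has the same relative weight up to $\epsilon$. The next lemma follows the methods of [12, 15].

**Lemma 2.3.** *Let $r\ge2$ be an integer. For $u\le r^{O(1)}$ weighted points, an $O(1/r)$-approximation of $r^3$ equally weighted points can be found in $O(\log r)$ time by $O(ur^{c_0})$ CREW processors. The exponent $c_0$ depends only on $d$ and $k$.*

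**Proof.** We may assume that $r$ is large. First let $u\le r^4$. Take a prime $N\in[2r^5,4r^5]$. Map $\mathbb Z_N$ to the points so that each point's share is within $1/N$ of its relative weight. This changes the weight of any range by at most $1/(2r)$.

Evaluate a random polynomial of degree less than $2e$ over $\mathbb Z_N$ at $1,\dots,r^3$. This gives a $2e$-wise independent sample. By the $2e$-th moment inequality, a fixed range deviates by more than $1/(2r)$ with probability $O(r^{-e})$. There are $r^{O(1)}$ distinct ranges, so for a suitable constant $e$ some polynomial serves all of them. Test all polynomials against all ranges in parallel.

For larger $u$, reduce groups of at most $r^4$ points in this way, preserving each group's total weight, and repeat. There are $O(1)$ rounds, and their errors add. ∎

## 3 Deterministic Divide and Conquer

The algorithms of [19, 21] filter subproblems to keep their total size linear. We allow the total to grow by a small constant factor at each level.

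**Lemma 3.1.** *Let $0<\theta<1$ be fixed. Suppose that every instance whose size $m$ exceeds a constant can be solved, or divided into $O(\sqrt m)$ children, within the sorting bound. Suppose also that:*

1. *each child has size at most $m$, and the sizes sum to at most $(1+\theta/4)m$;*
2. *each grandchild has size at most $m^{1-\theta}$;*
3. *answers have linear size and are combined within the sorting bound.*

*Then an instance of size $n$ is solved in $O(\frac np\log n)$ time with $O(\mathrm{Sort}(n))$ misses.*

**Proof.** Store the instances of depth $i$ in an array of length $N_i=n(1+\theta/3)^i$. The children of an instance starting at position $x$ start at $\lceil(1+\theta/3)x\rceil$. By condition 1 there is no overlap, and no global compaction is needed. Instances of depth $i$ have size at most $n_i$, where $\log n_i=(1-\theta)^{\lfloor i/2\rfloor}\log n$. Since $(1+\theta/3)^2(1-\theta)<1$,
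$$\sum_iN_i\log n_i=O(n\log n).\tag{3}$$

**Processor allocation.** At depth $i$, each core owns $K_i=\lceil N_i/p\rceil$ positions. An instance of size at least $3K_i$ is processed with grain $3K_i$, in its own workspace, by the cores whose pages it contains. The page owners then copy the children into the next array.

A smaller instance is solved completely, depth first, by the owner of its first position. By (3) applied to that instance, this takes $O(m\log m)$ time, and it takes $O(m)$ space. The descent stops once $n_i<3K_i$. Answers are combined in reverse order with the same allocation.

**Time and cache misses.** Depth $i$ takes $O(K_i\log n_i)$ time, so (3) gives the time bound. The instances of depth $i$ that do not fit in a cache cost $O(\frac{N_i}B\log_Mn_i)$ misses, including the handling of the arrays. This cost arises only when $n_i=\Omega(M)$, so by (3) its total is $O(\mathrm{Sort}(n))$.

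A maximal instance that fits in a cache costs $O(1+\text{size}/B)$ misses, including all its descendants. A parent of size $m=\Omega(M)$ pays for these with $O(\sqrt m+m/B)=O(m/B)$ misses. ∎

## 4 Merging algorithm

A *simplex* may have any dimension from $0$ to $d$. An affine function *crosses* a convex set if it takes both positive and negative values there. We use the following fact.

> $(*)$ If $h$ does not cross a simplex $\sigma$, its sign is constant on the relative interior of $\sigma$. That sign is positive if $h$ is positive somewhere on $\sigma$, and negative if $h$ is negative somewhere on $\sigma$.

A *bucketing* divides the points into buckets. Each bucket has a simplex that contains its points in its relative interior. The **load** of a bucketing is the maximum, over $h$, of the number of points in buckets whose simplices $h$ crosses.

**Lemma 4.1.** *There is $c=c(d)\ge1$ with the following property. Let $r\ge2$, and suppose we are given the sizes and simplices of $u\le r^{O(1)}$ buckets holding $w$ points. In $O(\log r)$ time, $O(ur^c)$ CREW processors can give each bucket one of $O(r^c)$ types, and each type a polytope, so that:*

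1. *the polytope has at most $(d+1)^2$ vertices and contains all simplices of that type;*
2. *for every $h$, at most $w/r$ points lie in buckets whose polytope is crossed by $h$ but whose own simplex is not.*

**Proof.** List exactly $d+1$ vertices for each bucket, repeating one if necessary, and weight them by the bucket's size. Apply Lemma 2.3 to this list, with $k=d+1$ and a large constant multiple of $r$. We obtain a set $A$ of $O(r^3)$ points such that every range missing $A$ has weight at most $w/r$.

Add to $A$ the corners of a full-dimensional simplex enclosing the list. Consider the arrangement of the zero sets of $H(A)$. A listed vertex $v$ lies in a bounded, relatively open cell $C(v)$ of this arrangement. By Carathéodory's theorem, $v$ lies in the relative interior of a simplex spanned by vertices of the closure of $C(v)$. Let $\sigma(v)$ be the first such simplex in a fixed order. There are $r^{O(1)}$ candidates altogether, and we test them all.

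Fix $h$ and write it as a positive combination of functions $h_i\in H(A)$, as in Lemma 2.2. Suppose $h$ crosses $\sigma(v)$. Then some $h_i$ is positive somewhere on the closure of $C(v)$, so $h_i(v)>0$. Likewise $h_{i'}(v)<0$ for some $i'$. The points at which two of the $h_i$ have opposite signs form a range that misses $A$. Hence the vertices $v$ for which $h$ crosses $\sigma(v)$ have weight at most $w/r$.

The type of a bucket with vertices $v_0,\dots,v_d$ is $(\sigma(v_0),\dots,\sigma(v_d))$. Its polytope is the convex hull of these simplices, which gives property 1. Suppose $h$ crosses the polytope but none of the $\sigma(v_i)$. By $(*)$, $h$ is positive at one $v_i$ and negative at another, so it crosses the bucket's own simplex. This gives property 2. ∎

A *region* is a polytope with at most $(d+1)^2$ vertices, or the intersection of such a polytope with a simplex. List the simplices spanned by the vertices of a region in a fixed order. The *label* of a point in the region is the number of the first one containing the point in its relative interior. There are at most $\kappa=\kappa(d)$ labels, and a label is computed in constant time.

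To **coarsen** $u$ contiguous buckets of $m$ points with parameter $r$, apply Lemma 4.1 and move buckets of equal type together. Then label each point in the polytope of its type, and split by label. This yields $O(r^c)$ contiguous buckets and raises the load by at most $m/r$.

From now on $\eta=\gamma/(3c)$, so $c\eta\le1/12$.

## 5 Dividing input into buckets

**Theorem 5.1.** *Within the sorting bound, $m$ points in $\mathbb R^d$ can be arranged in $O(m^{1/4})$ contiguous buckets with load $O(m^{1-\delta})$, where $\delta=\eta/96$.*

This implies Theorem 1.1. We begin with one core.

### 5.1 Using one core

**Lemma 5.2.** *One core can arrange $m$ points in $O(m^{c\eta})$ contiguous buckets with load at most $m^{1-\eta}/2$, using $O(m\log m)$ time, $O(m)$ space and $O(1+\mathrm{Sort}(m))$ misses.*

**Proof.** For $m\le2$ use singletons, whose load is zero. Otherwise put $\ell=\lceil\sqrt m\rceil$ and $r=8m^\eta$. Start with a single bucket and do the following twice.

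1. Cut every current bucket into pieces of exactly $\ell$ points and a smaller remainder. Bucket each piece recursively, and make the remaining points singletons.
2. Give each new bucket the region $\sigma\cap\Delta$, where $\sigma$ is its own simplex and $\Delta$ is that of the bucket it came from. Label the points and split by label.
3. Coarsen with parameter $r$.

After step 2, a function that does not cross $\Delta$ crosses none of the buckets derived from it. So one pass turns a load of $\lambda m$ into at most $(\lambda\ell^{-\eta}/2+1/r)m$. Starting from $\lambda\le1$, two passes give load at most $(\frac14+\frac1{16}+\frac18)m^{1-\eta}$.

Step 3 receives $O(m^{1/2+c\eta})$ buckets. Its PRAM work is $O(m^{1/2+2c\eta}\log m)$, which is light. Thus the time and misses satisfy
$$T(m)\le\tfrac{2m}\ell T(\ell)+O(m),\qquad Q(m)\le\tfrac{2m}\ell Q(\ell)+O(m/B).$$
The second recurrence stops at the first size $\ell$ that fits in the cache. That size is $\Omega(\sqrt M)=\Omega(B)$, so there $Q(\ell)=O(\ell/B)$. The stated bounds follow. ∎

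This proves Theorem 5.1 for $m<2K$. For $2K\le m<K^2$, each core applies Lemma 5.2 to its page, and we coarsen the $O(mK^{-3/4})$ buckets with $r=K^\eta$. The PRAM work is $O(m/\sqrt K)=O(m/B)$, and the load is $O(m^{1-\eta/2})$. So assume from now on that $m\ge K^2$.

### 5.2 Basic structure of the algorithm

Put $S_j=K^{2^{j-1}}$, so that $S_0=\sqrt K$, $S_1=K$ and $S_{j+1}=S_j^2$. Let $J\ge0$ be the largest integer with $S_{J+2}\le m$. All points lie in one array. For each *level* $j=0,\dots,J+2$ we maintain the following.

* The array is divided into intervals of at most $S_j$ records, called *$j$-packs*. The packs of successive levels are nested.
* Each $j$-pack has a region containing its points, and a *name*, which is a positive integer at most $3m/S_j$. A separate array, the *level-$j$ table*, stores these for every position and marks where packs begin.
* Each record holds its label in the region of its $j$-pack. Its $J+3$ labels fit in one word and travel with it.

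A *$j$-bucket* consists of the records of one $j$-pack that agree in all labels of levels $j,j+1,\dots$. Its simplex is the one given by the level-$j$ label. The $j$-buckets form a bucketing $\Pi_j$, and $\Pi_j$ refines $\Pi_{j+1}$. Buckets need not be contiguous.

Initially the $j$-packs are consecutive intervals of $S_j$ records, the last possibly shorter. All have as their region one simplex with the whole input in its interior.

We run rounds $t=1,\dots,3\cdot2^J$. Round $t$ *rebuilds level $j$*, where $2^j$ is the largest power of two dividing $t$. The sequence of levels is thus $0,1,0,2,0,1,0,3,\dots$. In such a round the $(j+1)$-buckets are called *parents*. The *units* are the $(j-1)$-buckets if $j\ge1$, and the single points if $j=0$.

1. **Assign types** to the units of each parent. For $j\ge1$ use Lemma 4.1 with $r=S_j^\eta$. For $j=0$ the types are the buckets given by Lemma 5.2, with their simplices as polytopes, except that a parent with at most $K^{1/4}$ points uses singletons. In all cases a parent has $O(\sqrt{S_j})$ types.
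2. **Reorder** the units in each $(j+1)$-pack by parent, in increasing order of labels, and then by type. A unit moves as a whole, together with its entries in the tables below level $j$. For $j\ge1$ it becomes a $(j-1)$-pack of its own, keeping its name and region.
3. **Form packs.** Cut the positions into windows of length $S_j/2$. Units of the same parent and type that start in the same window form a new $j$-pack. Its region is the polytope of the type intersected with the simplex of the parent.
4. **Recompute** the level-$j$ labels. If $j=0$, also sort each new pack by label.

Units have at most $S_j/2$ records, so the new packs have at most $S_j$.

### 5.3 Detailed analysis

**Lemma 5.3.** *Let round $t$ rebuild level $j\ge1$, and put $t'=t-2^{j-1}$. At the start of round $t$, every unit is an interval and is a union of packs of each level below $j-1$. The outcome of steps 1–3 is determined by the state just after round $t'$.*

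**Proof.** We use induction on $t$. Round $t'$ rebuilds level $j-1$. The rounds strictly between $t'$ and $t$ rebuild levels at most $j-2$. They only permute records inside $(j-1)$-packs, and they change no pack or bucket of level $j-1$ or above. So it remains to locate each unit inside its $(j-1)$-pack.

For $j=1$, round $t'$ sorted each pack by label. For $j\ge2$, round $t-2^{j-2}$ has our units as its parents. It arranges them in label order inside each $(j-1)$-pack, and makes each a union of $(j-2)$-packs. The later rounds before $t$ act inside $(j-2)$-packs. In both cases the units lie in label order, so their sizes determine their positions. ∎

Hence step 2 is well defined and keeps the packs nested.

**Lemma 5.4.** *At most $\kappa^2$ buckets of one level share a name. New $j$-packs can be given distinct names of size at most $3m/S_j$ without communication between different $(j+1)$-packs.*

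**Proof.** A new pack lies in one parent, so it contains at most $\kappa$ buckets. At most one higher level is rebuilt before this level is rebuilt again. That round splits each bucket into at most $\kappa$ parts. So a bucket is identified by a name and two labels.

Name the first pack of each parent and type by the parent's identifier and the number of the type. Any other pack begins with the first unit that starts in its window, so name it by that window. The number of names needed is at most
$$\frac{2m}{S_j}+1+\frac{3\kappa^2m}{S_j^2}\,O(\sqrt{S_j})\le\frac{3m}{S_j},$$
since $K$ is large and $S_j\le\sqrt m$. ∎

**Lemma 5.5.** *Let $g=K^{\eta/24}\ge2$. If round $t$ rebuilds level $j$, the load $x_t$ of the new $\Pi_j$ satisfies*
$$x_t\le m\,g^{\,2^{j+1}-t}.$$

**Proof.** A point's simplex at a given level changes only when that level is rebuilt, so the same holds for the load. Let $t''\ge t-3\cdot2^j$ be the last round that rebuilt level $j+1$. If there was none, put $t''=-2^{j+1}$; the claimed bound for the initial bucketing is then trivial.

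Fix $h$. It crosses a new simplex only inside a parent whose simplex it crosses. These parents hold at most $x_{t''}$ points. For $j\ge1$, Lemma 4.1 and $S_j^\eta\ge g^{6\cdot2^j}$ give
$$x_t\le x_{t-2^{j-1}}+g^{-6\cdot2^j}x_{t''}.$$
For $j=0$, Lemma 5.2 and $K^{\eta/4}=g^6$ give the same inequality without the first term.

By induction, the first term is at most $g^{-2^{j-1}}$ times the claimed bound. The second is at most
$$m\,g^{-6\cdot2^j+2^{j+2}-t+3\cdot2^j}=g^{-2^j}\cdot m\,g^{\,2^{j+1}-t}.$$
Each term that is present is therefore at most half the claimed bound. ∎

**Lemma 5.6.** *All the rounds together take $O(K\log m)$ time and $O(\mathrm{Sort}(m))$ misses.*

**Proof.** Half of the $q$ cores form the main team. For $1\le j\le J+1$, a further $\lfloor q/2^{j+1}\rfloor\ge1$ cores form team $j$.

**Level 0.** Each core of the main team handles the 1-packs that start in its page. Such a pack has at most $K$ records and $\kappa^2$ parents, and there are $O(m/K)$ parents in all. By Lemma 5.2, the round takes $O(K\log K)$ time and $O(\frac mB\log_MK)$ misses.

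**Planning a round of level $j\ge1$.** At the end of round $t'=t-2^{j-1}$, the main team copies the labels and the tables of levels $j-1$ and $j+1$. Team $j$ computes steps 1–3 from this copy, as Lemma 5.3 permits.

Segmented scans find each unit's size, simplex, parent, future position and rank among the units of its $(j+1)$-pack. The unit's identifier is entered at that rank in a list belonging to the pack. Attach $O(S_j^{c\eta})$ virtual PRAM processors to every possible unit identifier. By Lemma 5.4, this fixed assignment uses $X=O(mS_j^{c\eta}/S_{j-1})$ processors.

Through the lists, the processors of one pack sort its units [7], apply Lemma 4.1 to each parent, and compute the new order, packs and names. This takes $T=O(\log S_j)$ steps. Since $S_j=S_{j-1}^2\ge K$, inequality (2) gives
$$TX=O\big(mS_{j-1}^{-1+3c\eta}\big)=O(m/B).$$
Team $j$ then expands the result as in Lemma 2.1(c), writing for each position its source position and its new level-$j$ table entry.

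All segments here have at most $S_{j+1}$ records. So planning takes $O(2^jK+\log S_{j+1})=O(2^jK)$ time and $O(m/B+q\log K)=O(m/B)$ misses.

**Schedule.** Begin every round with a pause of $CK$ steps, for a large constant $C$. There are $2^{j-1}$ pauses between the copy and the execution of round $t$, so the plan is ready in time. The planning periods of one team are disjoint.

**Executing the plan.** The main team gathers the records and the $j$ lower tables from the stated source positions. It installs the level-$j$ table and recomputes the labels. The sources form $O(m/\sqrt K)$ runs, so this takes $O(jK)$ time and $O(jm/B)$ misses.

**Totals.** There are $O(\log m/\log K)$ rounds, and a fraction $O(2^{-j})$ of them have level $j$. Summing gives the lemma. ∎

**Proof of Theorem 5.1.** The last round rebuilds level $J$, and $S_J>m^{1/8}$ by the choice of $J$. By Lemma 5.5, the load of $\Pi_J$ is at most
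$$mg^{-2^J}=mS_{J+1}^{-\eta/24}\le m^{1-\eta/96}.$$
Copy the level-$J$ table into the records and split by the level-$J$ label. This makes the $O(m/S_J)$ buckets contiguous. Now coarsen with $r=S_J^\eta$. The PRAM work is $O(m/B)$ by (2), the load grows by at most $m^{1-\eta/8}$, and $O(m^{c\eta})$ buckets remain. ∎

### 5.4 Sampling and Multi-search

From now on a range may be defined by a bounded number of polynomials of bounded degree. Mapping each point to its vector of monomials reduces this to the affine case in a higher fixed dimension.

**Theorem 5.7.** *For every sufficiently small fixed $\alpha>0$, the following tasks meet the sorting bound.*

* (a) **Sampling.** *Given $m$ points and an integer $r=\Theta(m^\alpha)$, find an $O(1/r)$-approximation of $r^3$ equally weighted points.*
* (b) **Multi-search.** *Given at most $m$ points and $O(m^\alpha)$ ranges, arrange the points in $O(\sqrt m)$ runs so that all points of a run lie in exactly the same ranges.*

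**Proof.** (a) Apply Theorem 5.1. Keep one point of each bucket, weighted by the bucket's size. By $(*)$, only crossed buckets contribute any error, so this is an $O(m^{-\delta})$-approximation. Apply Lemma 2.3 to it, which is light for small $\alpha$.

(b) Initially all points are active. While $m'>\sqrt m$ points are active, bucket them by Theorem 5.1. A light computation finds the buckets crossed by none of the defining functions, and these become runs. The others are moved together and stay active. For $\alpha\le\delta/4$ they hold
$$O(m^\alpha m'^{\,1-\delta})=O(m'm^{-\delta/4})$$
points. So there are $O(1)$ iterations. The last at most $\sqrt m$ points become singleton runs. ∎

After a multi-search, a light computation can give $m^{\gamma/2}$ processors to one point of each run. A move then passes the result to the whole run. No search structure is needed.

## 6 Computing the diameter

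Given multisets $P,Q\subset\mathbb R^3$, we seek a pair in $P\times Q$ at maximum distance. The diameter is the case $P=Q$.

Sections 6.1–6.3 treat a fixed radius $D$. Write $b(x)$ for the closed ball of radius $D$ about $x$. Assume that a point $o$ lies in the interior of $b(x)$ for every $x\in P$. The *conflict list* of a set $Y$ is
$$L(Y)=\{x\in P:\ Y\not\subseteq b(x)\}.$$

Every geometric object below is specified by $O(1)$ input points, and every test is a fixed first-order formula in their coordinates. By quantifier elimination, the tests take constant time and the sets they define are ranges.

### 6.1 Intersection of balls

Let $R\subseteq P$ contain at least two distinct points, and let $I=\bigcap_{a\in R}b(a)$. We use the classical structure of this body; compare [6, 18].

A ball of radius $D$ meets a sphere of radius $D$ with a different centre in a cap smaller than a hemisphere, if at all. Such a cap is strictly geodesically convex. Hence $I\cap\partial b(a)$ is empty, a point, or a strictly convex spherical disc. In the last case we call it a *face*. The faces cover $\partial I$ and have disjoint interiors.

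An *edge* is a component of positive length of $I\cap\partial b(a)\cap\partial b(a')$, for $a\ne a'$. A circle lies on at most two spheres of radius $D$, so each edge bounds exactly two faces. If an edge is a full circle, its two faces cover $\partial I$ and there is no other edge. Otherwise every endpoint belongs to at least three edges, because edges are maximal arcs. Euler's formula therefore gives $O(|R|)$ edges, in degenerate position as well.

We divide the faces into *cells*.

* A face with at most two edges is a single cell.
* In any other face, join consecutive vertices by geodesic chords. This cuts off one cell along each edge. Triangulate the inner polygon in zigzag order, so that each of its vertices lies in at most three of its triangles.

Let $G$ be the graph in which two cells are adjacent if they share a side. It is planar, has maximum degree at most three, and has $O(|R|)$ vertices.

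**Lemma 6.1.** *(a) Summing over cells $\tau$ and edges $e$, we have $\sum_\tau|L(\tau)|^2=O(\sum_e|L(e)|^2)$.*

*(b) For every $x\in P$, the cells $\tau$ with $x\in L(\tau)$ induce a connected or empty subgraph of $G$.*

**Proof.** (a) Each cell lies in the geodesic convex hull of at most three edges of its face. For a triangle, take the edge that starts at each corner. Every edge is used by $O(1)$ cells. A ball $b(x)$ containing these edges contains the cell, since it meets the sphere of the face in a convex cap or contains that sphere. So $L(\tau)$ lies in the union of at most three lists $L(e)$.

(b) Let $U=\partial I\setminus b(x)$. Central projection from $o$ maps $U$ homeomorphically onto $\partial b(x)\cap\operatorname{int}I$. The latter set is empty or an intersection of open convex caps, so it is connected. As $U$ is open in $\partial I$, it stays connected when the finitely many vertices are removed. A path avoiding the vertices passes from cell to cell only through common sides. ∎

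### 6.2 Choosing a good sample

Let $a_1,\dots,a_s$, with $s=r^3$, be an equally weighted $O(1/r)$-approximation of $P$. Let $a_{-1},a_0$ be two distinct points of $P$. The next lemma is the Clarkson–Shor analysis [6] under bounded independence [12, 16], with ties broken by index.

**Lemma 6.2.** *In $O(\log r)$ time, $r^{O(1)}$ CREW processors can find $R\subseteq\{a_{-1},\dots,a_s\}$ containing $a_{-1},a_0$, with $|R|=O(r)$ and*
$$\sum_\tau|L(\tau)|^2=O(|P|^2/r).\tag{4}$$

**Proof.** Consider index sets that contain $-1$ and $0$. An edge of the corresponding intersection has at most four *roles*: its two spheres and, for each endpoint, a ball that cuts off the circle just beyond it. Give each role to the least selected index that can play it. A *configuration* is an edge, together with this assignment, that arises from some index set.

An index *blocks* a configuration if its ball does not contain the edge, or if it can play a role and is smaller than the index playing it. A configuration occurs exactly when its assigned indices are selected and none of its blockers is. Its *order* $f\le4$ is the number of distinct positive indices assigned.

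For $2\le z\le2s$, there are $O(sz^{f-1})$ configurations of order $f$ with at most $z$ blockers. To see this, select the positive indices independently with probability $1/z$. Each such configuration occurs with probability at least $z^{-f}/4$, while the expected number of edges is $O(s/z)$.

Now take a prime $N\in[s,2s]$ and a random polynomial of degree less than 16 over $\mathbb Z_N$. Select $i$ if the value at $i$ is less than $r$. The choices are 16-wise independent, each with probability $\rho=r/N$. Condition on the assigned indices being selected, and apply the twelfth moment inequality to the number of selected blockers. A configuration with $z\ge1/\rho$ blockers then occurs with probability $O(\rho^f(\rho z)^{-6})$.

Let $Z$ be the sum of the squared numbers of blockers over the configurations that occur. Group configurations by the least $i\ge0$ with $z\le2^i/\rho$. Then
$$\mathbf E Z=\sum_{f\le4}\sum_{i\ge0}O\!\left(s\Big(\frac{2^i}\rho\Big)^{f-1}\rho^f\,2^{-6i}\Big(\frac{2^i}\rho\Big)^2\right)=O\!\left(\frac s\rho\right)=O\!\left(\frac{s^2}r\right).$$
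Also $\mathbf E|R|\le r+2$. So some polynomial gives $|R|/r+rZ/s^2=O(1)$. We find it by testing all polynomials, and all tuples of at most four indices, in parallel.

An edge with $z$ blockers has $|L(e)|\le|P|(z/s+O(1/r))$, by the approximation property. Square this, sum over the $O(r)$ edges, and apply Lemma 6.1(a). ∎

The cells and $G$ are built within the same bounds, ordering the edges of each face by pointer jumping.

### 6.3 Clustering in place of filtering

**Lemma 6.3** (following [9])**.** *For fixed $\beta>0$, the cells can be grouped into clusters of size $O_\beta(1)$ so that at most a fraction $\beta$ of the edges of $G$ join different clusters. This takes $O_\beta(\log r)$ time on $r^{O(1)}$ CREW processors, with an exponent independent of $\beta$.*

**Proof.** Start with singletons. Weight each pair of adjacent clusters by the number of edges between them, and let $W$ be the total weight. Every cluster selects its heaviest incident pair, with ties broken by a fixed order. The selected pairs form a forest.

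The graph of clusters is planar, so it has an orientation with out-degree at most five. Each pair is selected at most twice, so the forest has weight at least $W/10$. Root the forest and divide its edges by the parity of their depth, using pointer jumping. Each class is a disjoint union of stars. Contract the heavier class.

This multiplies $W$ by at most $19/20$. It raises the largest cluster size from $z$ to at most $z(3z+1)$. Repeat $O(\log(1/\beta))$ times. ∎

Let $P_i$ be the union of the conflict lists of the cells in cluster $i$.

**Lemma 6.4.** *We have $|P_i|=O_\beta(|P|/\sqrt r)$ and $\sum_i|P_i|\le(1+O(\sqrt\beta))|P|$. The last constant is independent of $\beta$.*

**Proof.** The first bound follows from (4). Call a cell *exposed* if it has a neighbour in another cluster. There are $O(\beta r)$ exposed cells. By Lemma 6.1(b), a point belonging to several sets $P_i$ conflicts with an exposed cell in each of those clusters. By Cauchy–Schwarz and (4),
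$$\sum_i|P_i|\le|P|+\sum_{\tau\text{ exposed}}|L(\tau)|\le|P|+O\big(\sqrt{\beta r}\cdot|P|/\sqrt r\big).\qquad∎$$

### 6.4 The algorithm

Let $m=|P|+|Q|$, and exchange the sets if necessary so that $|P|\ge|Q|$. If either set consists of copies of one point, a scan solves the problem. Otherwise put $r=\lceil m^\alpha\rceil$, for a sufficiently small constant $\alpha$, and proceed as follows.

1. Compute the approximation $a_1,\dots,a_s$ of $P$ by Theorem 5.7(a). Pick distinct $a_{-1},a_0\in P$ and distinct $y_1,y_2\in Q$.
2. Find the farthest $a_i$ from each $y\in Q$, by a multi-search among the $O(r^6)$ bisecting halfspaces.
3. Let $D$ be the largest of all distances $|a_i-y|$ with $y\in Q$, and $|x-y_1|,|x-y_2|$ with $x\in P$. Remember a pair attaining it. Let $o$ be the midpoint of $y_1y_2$.
4. For this $D$, compute $R$, its cells and their clusters by Lemmas 6.2 and 6.3.
5. By a multi-search, give each $y\in Q$ the first cell $\tau(y)$ whose *cone* contains it. The cone of a cell is the union of the segments from $o$ to its points. Let $Q_i$ consist of the points whose cells lie in cluster $i$.
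6. By a multi-search with the ranges $\{x:\tau\not\subseteq b(x)\}$, form the sets $P_i$.
7. Recursively solve the instances $(P_i,Q_i)$ in which both sets are nonempty. Return the best of their answers and the pair from step 3.

**Proof of Theorem 1.2.**

**Correctness.** Every ball $b(x)$ with $x\in P$ contains $y_1$ and $y_2$. By strict convexity it has $o$ in its interior, as Sections 6.1–6.3 require. The approximation of step 1 is valid for all radii, so it does not matter that $D$ depends on it. By the choice of $D$ we have $Q\subseteq I$, so $\tau(y)$ is defined.

Suppose $x\in P$, $y\in Q$ and $|x-y|>D$. The point $y$ lies on a segment from $o$ to some $y'\in\tau(y)$. The convex set $b(x)$ contains $o$ but not $y$, so it does not contain $y'$. Hence $x\in L(\tau(y))$, and the pair $(x,y)$ occurs in a subproblem. Every pair returned lies in $P\times Q$, so the answer is correct.

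**Cost.** Steps 1–6 consist of $O(1)$ uses of Theorem 5.7, scans, light computations and moves of $O(r\sqrt m)$ runs. They meet the sorting bound, and the choice of $\alpha$ does not depend on $\beta$.

Put $\theta=\alpha/3$. Choose $\beta$ so that Lemma 6.4 gives $\sum|P_i|\le(1+\theta/4)|P|$. The $Q_i$ partition $Q$, so condition 1 of Lemma 3.1 holds, with $O(r)$ children.

Each $P_i$ has size $O(m^{1-\alpha/2})$. If $|Q_i|\le|P_i|$, the whole child has size of that order. Otherwise the next division exchanges the sets and reduces $Q_i$ to size $O(m^{1-\alpha/2})$. In both cases the grandchildren have size at most $m^{1-\theta}$ for large $m$. Lemma 3.1 completes the proof. ∎

## 7 Sorting and Convex Hull construction

**Proof of Theorem 1.3.**

**Sorting.** Break ties by index, so that intervals of keys are ranges in the plane. Use the points of an approximation from Theorem 5.7(a) as splitters. Each interval between consecutive splitters holds $O(m/r)$ keys. A multi-search and a move form the subproblems, whose total size is $m$. Apply Lemma 3.1.

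**Convex hull.** Put the origin $o$ inside the tetrahedron of four input points and pass to the polar problem. We must list the vertices of an intersection of halfspaces that contain $o$ in their interiors. Four *base* halfspaces have a bounded intersection, and no four bounding planes share a point.

Sections 6.1–6.3 apply with halfspaces in place of balls, and with the base in place of $a_{-1},a_0$. Faces are now convex polygons and all cells are triangles. In Lemma 6.1(b), the projection of $U$ is the intersection of a plane with $\operatorname{int}I$, which is convex. The other proofs are unchanged.

Child $i$ consists of $P_i$ and the sample $R$, which includes the base. This adds only $O(r^2)$ halfspaces in total. When the children return, a multi-search finds the first cone containing each reported vertex. We keep a vertex of child $i$ if that cone belongs to cluster $i$.

A halfspace absent from child $i$ contains all cones of cluster $i$. So every vertex kept is a vertex of the full intersection. Conversely, let such a vertex have the cone over $\tau$ as its first cone. Each of its three planes has a corner of $\tau$ on it or beyond it. In the first case the plane belongs to $R$, by general position. In the second case its halfspace is in $L(\tau)$. So the vertex is reported by the child containing $\tau$, and is kept exactly once.

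Lemma 3.1 now gives all facets of the hull. Sorting their edges gives the adjacencies. ∎

By the usual lifting, planar Delaunay triangulations and Voronoi diagrams have the same bounds when no four sites lie on a circle or a line.

## 8 Future Work

The constants in these algorithms are very large. The simplices of Section 5 are built from earlier simplices, so their algebraic degree grows, and our bounds depend on unit-cost real arithmetic. A version with predicates of bounded degree would be preferable.

The algorithms also use the value of $p$ and lock-step execution. We leave open what is possible in a fully resource oblivious setting, and whether $M\ge B^2$ suffices.
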